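# Federated Learning with Privacy Amplified by Past Noise: Lowering the Noise Floor of Sparsified Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy theorem for Fed-SPA, the sparsified federated learning scheme of Hu, Gong and Guo, requires the noise in each local step to be comparable to the sensitivity of that step. Up to a logarithm, every accountant based on composing steps has the same noise floor. We show that for smooth, possibly non-convex losses, the floor on the noise variance can be lowered by a factor as large as the number of local steps, without changing the algorithm. Above the new floor, Fed-SPA is as private as its full-batch version, with an asymptotically exact constant. The proof hides a record in noise added both before and after the record is used. We also prove lower bounds that match up to logarithmic factors. They show that the saving is available only when the number of active coordinates, or more generally the Frobenius norm of the masked Hessian, is below a threshold.

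## 1 Introduction

In federated learning (FL), agents train a common model by running several steps of stochastic gradient descent (SGD) on their own records and sending the result to a server. If the server is not trusted, these messages must satisfy differential privacy (DP). Fed-SPA [Hu et al., 2021] achieves this by restricting each round to a random set of coordinates and adding Gaussian noise to each of its $\tau$ local steps.

Theorem 1 of Hu et al. composes a subsampled Gaussian bound over all local steps. It applies only when the noise is at least a constant multiple of the sensitivity of one minibatch gradient. With small batches and large local datasets, this condition dictates the noise level. Refined accountants [Wang et al., 2019; Dong et al., 2022; Zhu et al., 2022; Birrell et al., 2024; Lebeda et al., 2024; Bok, 2026] cannot remove it, because their guarantees remain valid when every local iterate is published.

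The server, however, sees only the last iterate of a round. Privacy amplification by iteration exploits hidden iterates for convex losses [Feldman et al., 2018; Altschuler and Talwar, 2022; Ye and Shokri, 2022; Bok et al., 2024] and for some non-convex ones [Kong and Ribero, 2024; Chien and Li, 2025]. These analyses still charge a record in the last batch the full cost of one step, so the floor remains. For linear losses, all the noise of a run pools together, and Steinke et al. [2024] propose this case as a heuristic for other losses. For unrestricted losses, hiding the iterates may give no gain [Annamalai, 2024].

In this paper we prove that noise pools for smooth losses, and we determine how far. Our contributions are as follows.

- We lower the floor on the noise variance by a factor of about $\min\{\tau,1/\lambda\}$, where $\lambda$ is the effective local step size times the smoothness constant. In this range the constant $7$ of Hu et al. becomes $2(1+\kappa)^2$ for a small slack $\kappa$, and the value $2$ is optimal.
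- We prove a similar guarantee when each agent passes through its data in an arbitrary public order, with no random sampling.
- We prove lower bounds that determine the necessary noise up to logarithmic factors. They also show that no analysis valid for smooth non-convex losses in all dimensions can obtain our saving.

The improvement needs each record's loss to be smooth. Hu et al. assume only that each agent's average loss is smooth, and Section 5 shows that this weaker assumption does not suffice.

The closest technique we know is the coupling behind shift Harnack inequalities [Wang, 2014; Altschuler and Chewi, 2024], which absorbs a *deterministic* shift into earlier noise. A record's gradient is a *random* shift that depends on that same noise. We therefore steer towards its conditional expectation, as in tracking problems with a terminal constraint [Bank et al., 2017]. Hessian bounds also appear in objective perturbation [Chaudhuri et al., 2011; Watkins and Arora, 2026], where they control a Jacobian determinant for a different mechanism.

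## 2 Preliminaries

For $\gamma\ge0$ let $H_\gamma(P\|Q)=\sup_E\{P(E)-\gamma Q(E)\}$. Two datasets are neighbors if one is obtained from the other by replacing one record.

**Definition 1 (DP).** A mechanism is $(\epsilon,\delta)$-DP if its output laws on any two neighbors satisfy $H_{e^\epsilon}(P\|Q)\le\delta$.

Let $\Phi$ be the standard normal distribution function, and write
$$T_\zeta(y)=\Phi(\Phi^{-1}(y)+\zeta),\qquad H_\gamma(\zeta)=H_\gamma\big(\mathcal N(\zeta,1)\,\|\,\mathcal N(0,1)\big).$$
A Chernoff bound gives
$$H_{e^\epsilon}(\zeta)\le\exp\{(\alpha-1)(\alpha\zeta^2/2-\epsilon)\}\qquad(\alpha>1).\tag{1}$$
We use Gaussian DP [Dong et al., 2022] with an additive error.

**Definition 2 (Gaussian Closeness).** The ordered pair $(P,Q)$ is $(\zeta,\delta)$-close if $P(E)\le T_\zeta(Q(E))+\delta$ for every event $E$.

The function $T_\zeta$ is concave and increasing, and $\sup_y\{T_\zeta(y)-\gamma y\}=H_\gamma(\zeta)$ by the Neyman–Pearson lemma. Closeness is therefore equivalent to
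$$H_\gamma(P\|Q)\le H_\gamma(\zeta)+\delta\qquad\text{for all }\gamma\ge0.$$
It is preserved by post-processing, by mixing pairs with common weights, and by increasing $\zeta$.

**Lemma 1 (Adaptive Composition).** *Consider two laws for a finite sequence of outputs. Suppose that, for every history, the conditional laws of output $j$ are $(\zeta_j,\delta_j)$-close. Here $\delta_j$ is fixed, $\zeta_j$ may depend on the history, and $\sum_j\zeta_j^2\le\zeta^2$ on every path. Then the joint laws are $(\zeta,\sum_j\delta_j)$-close.*

For $\delta_j=0$ this is due to Smith and Thakurta [2022] and Koskela et al. [2023]. Appendix A gives a proof with the errors included.

## 3 Fed-SPA and Its Noise Floor

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $\omega\subseteq[d]$, the vector $[x]_\omega$ keeps the coordinates of $x$ in $\omega$ and sets the others to zero. We identify it with a vector in $\mathbb R^{|\omega|}$.

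### 3.1 Problem Formulation

Fix an agent with $m$ records and loss $l(\theta,z)$, where $\theta\in\mathbb R^d$. The agent takes part in at most $I$ rounds and so performs at most $N=I\tau$ local steps.

**Threat Model.** As in Hu et al., the adversary sees all transmitted messages and may collude with the server and the other agents. It does not see the agent's intermediate iterates. Our upper bounds also let it choose the broadcast models and the participation schedule adaptively. Our lower bounds need only an honest server that selects the agent in the first $I$ rounds.

### 3.2 The Fed-SPA Algorithm

On receiving a model $\theta^0$, the agent draws a uniform set $\omega$ of $k=pd$ coordinates. For $s=0,\dots,\tau-1$ it computes
$$\theta^{s+1}=\theta^s-\frac{\eta_l}{p}\Big[\frac1B\sum_{z\in\xi_s}\nabla l(\theta^s,z)+\mathcal N(0,\sigma^2\mathbf I_d)\Big]_\omega .$$
The minibatches $\xi_s$ are independent uniform subsets of size $B<m$, and we put $q=B/m$. The agent uploads $\omega$ and $\theta^\tau-\theta^0$. The server's adaptive update is post-processing and does not affect privacy.

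**The Existing Guarantee.** Under Assumption 1 below, Theorem 1 of Hu et al. states $(\epsilon,\delta)$-DP with
$$\epsilon=\frac{7q^2I\tau\alpha pG^2}{B^2\sigma^2}+\frac{\log(1/\delta)}{\alpha-1},\qquad\text{provided that }\ \frac{\sigma^2B^2}{2pG^2}\ge0.7\tag{2}$$
and $\alpha$ lies in a restricted range. We call this lower limit on $\sigma^2$ the noise floor. Their derivation takes the squared sensitivity to be $2pG^2/B^2$. Replacing a record can give $4pG^2/B^2$, and we use this larger value.

## 4 Main Theoretical Results

We make the following assumptions.

**Assumption 1 (Bounded Gradient).** $|[\nabla l(\theta,z)]_j|\le G/\sqrt d$ for all $\theta,z,j$.

**Assumption 2 (Smoothness on the Mask).** Each $l(\cdot,z)$ is twice continuously differentiable. Every $k\times k$ principal submatrix of $\nabla^2l(\theta,z)$ has operator norm at most $L$ and Frobenius norm at most $F$, where $L\le F\le\sqrt k\,L$.

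Assumption 1 is Assumption 3 of Hu et al. Twice continuously differentiable $L$-smooth losses satisfy Assumption 2 with $F=\sqrt k\,L$. Generalized linear losses have rank-one Hessians, so for them $F=L$ in every dimension. We do not assume convexity.

The results depend on four dimensionless quantities:
$$\mu=\frac{2\sqrt p\,G}{B\sigma},\qquad \lambda=\frac{\eta_lL}{p},\qquad \varphi=\frac{2\eta_lF}{pB},\qquad \nu=q\mu\sqrt N=\frac{2G\sqrt{pN}}{m\sigma}.$$
Here $\mu$ is the sensitivity of one step in units of the noise, and the floor in (2) reads $\mu^2\le20/7$. The number $\nu$ is the Gaussian DP parameter of the *full-batch* algorithm with the same $\sigma$.

### 4.1 Privacy Analysis

Put $h=\eta_l/p$ and $x_s=[\theta^s-\theta^0]_\omega/(h\sigma)$. A round then becomes
$$x_{s+1}=x_s+\sum_{z\in\xi_s}e_z(x_s)+Z_s,\qquad e_z(x)=-\frac{[\nabla l(\theta^0+h\sigma x,z)]_\omega}{B\sigma},\tag{3}$$
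with independent $Z_s\sim\mathcal N(0,\mathbf I_k)$. The assumptions give
$$\|e_z\|\le\mu/2,\qquad\|\nabla e_z\|\le\lambda/B,\qquad\|\nabla e_z\|_F\le\varphi/2.\tag{4}$$
Our upper bounds use only (4). They therefore also cover gradients passed through a smooth coordinatewise clipping function with slope in $[0,1]$.

The key lemma says that all the noise in a block of $n$ steps protects each step of the block, including the last.

**Lemma 2 (Amplification by Past and Future Noise).** *Fix $x_0$ and $0\le t<n$. Let $a_0,\dots,a_{n-1},v:\mathbb R^k\to\mathbb R^k$ be continuously differentiable, with $\|\nabla a_s\|\le\lambda$, $\|v\|\le\mu$ and $\|\nabla v\|_F\le\varphi$. Let $P$ be the law of $x_n$ under*
$$x_{s+1}=x_s+a_s(x_s)+\mathbf 1\{s=t\}\,v(x_s)+Z_s,$$
*and let $Q$ be its law when $v=0$. For every $r>0$, the pair $(P,Q)$ is $(\zeta_0,2e^{-r^2/2})$-close, where*
$$\zeta_0=(1+2\lambda n)\frac{\mu}{\sqrt n}+r\varphi e^{\lambda n}\sqrt{2\log n}.$$

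The proof is in Appendix C. Once the sensitivity has dropped from $\mu$ to about $\mu/\sqrt n$, subsampling takes full effect. This gives our main result, proved in Appendix D.

**Theorem 1 (Privacy Guarantee).** *Fix $\kappa\in(0,1]$ and $\delta_0\in(0,1)$, and put*
$$R=2\nu+\sqrt{2\log\frac{8N}{\kappa\delta_0}},\qquad b=\Big\lceil\Big(\frac{8R\mu}{\kappa}\Big)^2\Big\rceil .$$
*Let Assumption 1 hold. Suppose that either $b=1$, or Assumption 2 holds and*
$$b\le\tau,\qquad\lambda b\le\frac{\kappa}{16},\qquad\varphi R^2\sqrt{\log\tau}\le\frac{\kappa^2}{400}.\tag{5}$$
*Then the adversary's views on any two neighboring datasets are $((1+\kappa)\nu,\delta_0)$-close. In particular, for every $\alpha>1$ and $\delta\in(0,1)$, Fed-SPA is $(\epsilon,\delta+\delta_0)$-DP for the agent, with*
$$\epsilon=\frac{2(1+\kappa)^2q^2I\tau\alpha pG^2}{B^2\sigma^2}+\frac{\log(1/\delta)}{\alpha-1}.$$

For fixed $\kappa$ and bounded $\nu$, the first two conditions in (5) allow $\mu^2$ up to $\min\{\tau,1/\lambda\}$, apart from a logarithm. The third limits the Frobenius norm of the Hessian. The case $b=1$ is the familiar regime of large noise, and the new content is the case $b>1$.

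Lemma 2 does not use random sampling. It therefore also covers local epochs taken in a fixed order.

**Theorem 2 (Arbitrary Data Order).** *Let Assumptions 1 and 2 hold. Suppose each round consists of whole epochs, and each epoch splits the record indices into $1/q$ batches in an arbitrary public order. For every $\delta_0\in(0,1)$, the adversary's views on neighboring datasets are $(\nu',\delta_0)$-close, where*
$$\nu'=\Big(1+\frac{2\lambda}{q}\Big)\nu+2\varphi e^{\lambda/q}\sqrt{qN\log\frac1q\,\log\frac{2N}{\delta_0}} .$$

For this schedule, composition gives the parameter $\nu/\sqrt q$. Theorem 2 instead tends to $\nu$ as the local step size tends to zero.

### 4.2 Tightness Analysis

The next theorem shows that the leading constant in Theorem 1 is optimal and that each condition in (5) is needed up to logarithms. The proof is in Appendix E.

**Theorem 3 (Lower Bounds).** *Let $\lambda\le1$ and $\epsilon\ge0$. Suppose that Fed-SPA, with uniformly sampled minibatches, is $(\epsilon,\delta)$-DP for all losses satisfying Assumptions 1 and 2.*

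*(a) For every $\tilde\mu\in(0,\mu]$,*
$$\delta\ge H_{e^\epsilon}(q\tilde\mu\sqrt N)-q\tilde\mu^2/8 .$$

*(b) If $\delta\le q/4$, then*
$$\epsilon\ge\frac1{2048}\max\Big\{\mu^2\Big(\frac1\tau+\lambda\Big),\ \min\{\mu,\varphi\}^2\Big\}-\log\frac{8\tau}{q}.$$

Under the hypotheses of Theorem 1 we have $b\le N$, so $q\mu^2=\nu\mu/\sqrt N\le\nu\kappa/(8R)\le\kappa/16$. At every $\epsilon\ge0$, the best possible $\delta$ therefore satisfies
$$H_{e^\epsilon}(\nu)-\kappa/128\ \le\ \delta\ \le\ H_{e^\epsilon}((1+\kappa)\nu)+\delta_0 .$$
As $\kappa,\delta_0\to0$, the worst-case privacy curve converges to the Gaussian curve with parameter $\nu$.

We now restate these results in terms of the noise level. The proof is in Appendix F.

**Corollary 1 (Optimal Noise).** *There are absolute constants $c,C>0$ such that the following holds. Let $\lambda\le1$, $0<\epsilon<1/10$, $0<\delta\le\min\{\epsilon,q/4\}$ and $\Lambda=\log(N/\delta)$. In each of the two cases below, define*
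$$V=pG^2\Big(\frac{I\tau}{m^2\epsilon^2}+\frac{\vartheta}{B^2}\Big),\qquad
\vartheta=\begin{cases}1/\tau+\lambda,&\varphi\le c\Lambda^{-3/2},\\ 1,&\varphi\ge C\Lambda^{1/2}.\end{cases}$$
*For Fed-SPA to be $(\epsilon,\delta)$-DP on all losses satisfying Assumptions 1 and 2, the condition $\sigma^2\ge C\Lambda V$ is sufficient and $\sigma^2\ge cV/\Lambda$ is necessary.*

## 5 Comparison with Existing Guarantees

**Other accountants.** An accountant that composes individual steps is also valid when $\tau=1$. A dimension-free bound for $L$-smooth non-convex losses is valid as $k\to\infty$, and hence as $\varphi\to\infty$. In both cases, Theorem 3(b) shows that the method cannot certify $\epsilon\le1$ with $\delta\le q/4$ unless $\mu^2=O(\log(8\tau/q))$. Omitting logarithms, the required noise compares as follows.

| Analysis | Required $\sigma^2/(pG^2)$ |
|---|---|
| Hu et al., and any composition accountant | at least $I\tau/(m\epsilon)^2+1/B^2$ |
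| Any dimension-free bound for smooth non-convex losses | at least $I\tau/(m\epsilon)^2+1/B^2$ |
| Corollary 1 with small $\varphi$ (optimal) | $I\tau/(m\epsilon)^2+(1/\tau+\lambda)/B^2$ |

**An example.** Take $B=1$, $\tau=m$, $\lambda\le1/m$, $k\le m^2/\log^4m$ and $\delta=m^{-2}$, with $I$ and $\epsilon$ fixed and $m$ large. Corollary 1 allows $\sigma^2=O(pG^2\log m/m)$, whereas the other methods need $\sigma^2=\Omega(pG^2/\log m)$. At our noise level they certify only $\epsilon=\Omega(m/\log m)$. Such step sizes arise in the convergence analysis of Hu et al. Their choice $\eta_l=\Theta(1/(L\tau\sqrt T))$ for $T$ rounds, with $L$ read as the per-record constant, gives $\lambda=O(1/\tau)$ once $T\ge p^{-2}$.

**The role of sparsification.** The factor $p$ in $\sigma^2$ is cancelled by the rescaling in the update, since the rescaled noise has mean squared norm $d\sigma^2/p$. Corollary 1 identifies a benefit that survives. For general smooth losses, $\varphi=2\lambda\sqrt k/B$. At fixed $\lambda$, reducing $k$ from above about $(B/\lambda)^2$ to below it lowers the floor by a factor of about $\min\{\tau,1/\lambda\}$.

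**Smoothness of the average is not enough.** Let $k\ge\mu^2$, $\tau\ge2$ and $\delta\le q/4$. The last construction in Appendix E, with $a=\mu/(2\sqrt k)$, forces $\epsilon\ge\mu^2/2048-\log(4/q)$. Yet the agent's average loss is $\bar L$-smooth with $\eta_l\bar L/p=qa\le q$. Taking $k=m$ in the example above shows that this cannot replace Assumption 2.

## 6 Conclusion

For smooth losses, the noise in the hidden local steps of Fed-SPA protects every record used in those steps. This lowers the noise floor by up to a factor $\tau$ and gives the privacy of full-batch training with an asymptotically exact constant. Our upper and lower thresholds differ by logarithmic factors, and the constants in (5) are not optimized for numerical use. Closing these gaps is left open.

## References

- J. Altschuler and S. Chewi. Shifted composition II: Shift Harnack inequalities and curvature upper bounds. 2024.
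- J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.
- M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. 2024.
- B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS, 2018.
- P. Bank, H. M. Soner and M. Voß. Hedging with temporary price impact. Math. Financ. Econ., 2017.
- J. Birrell, R. Ebrahimi, R. Behnia and J. Pacheco. Differentially private stochastic gradient descent with fixed-size minibatches. arXiv:2408.10456, 2024.
- J. Bok. Can Rényi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120, 2026.
- J. Bok, W. Su and J. Altschuler. Shifted interpolation for differential privacy. ICML, 2024.
- K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
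- E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. ICLR, 2025.
- J. Dong, A. Roth and W. Su. Gaussian differential privacy. JRSS B, 2022.
- V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. FOCS, 2018.
- R. Hu, Y. Gong and Y. Guo. Federated learning with sparsification-amplified privacy and adaptive optimization. IJCAI, 2021. arXiv:2008.01558.
- O. Kallenberg and R. Sztencel. Some dimension-free features of vector-valued martingales. Probab. Theory Related Fields, 1991.
- W. Kong and M. Ribero. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. 2024.
- A. Koskela, M. Tobaben and A. Honkela. Individual privacy accounting with Gaussian differential privacy. ICLR, 2023.
- C. Lebeda, M. Regehr, G. Kamath and T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769, 2024.
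- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. 2022.
- T. Steinke, M. Nasr, et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. 2024.
- F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. Ann. Probab., 2014.
- Y.-X. Wang, B. Balle and S. Kasiviswanathan. Subsampled Rényi differential privacy and analytical moments accountant. AISTATS, 2019.
- A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.
- J. Ye and R. Shokri. Differentially private learning needs hidden state (or much faster convergence). NeurIPS, 2022.
- Y. Zhu, J. Dong and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.

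## Appendix A. Additional Lemmas of Gaussian DP

**Proof of Lemma 1.** We use induction on the number of outputs. Let $P_1,Q_1$ be the laws of the first output, and let $r(y)$ be the ratio of the density of $Q_1$ to that of $P_1$. Then
$$H_\gamma(P\|Q)=\mathbb E_{y\sim P_1}H_{\gamma r(y)}\big(P(\cdot|y)\,\|\,Q(\cdot|y)\big).\tag{6}$$
The number $\zeta_1$ is deterministic. By induction, the conditional laws in (6) are $(\zeta',\delta')$-close, where $\zeta'^2=\zeta^2-\zeta_1^2$ and $\delta'=\sum_{j\ge2}\delta_j$. Hence
$$H_\gamma(P\|Q)\le H_\gamma\big(P_1\otimes\mathcal N(\zeta',1)\,\|\,Q_1\otimes\mathcal N(0,1)\big)+\delta'.$$
Apply (6) to this product with the Gaussian factor first. This replaces $(P_1,Q_1)$ by $(\mathcal N(\zeta_1,1),\mathcal N(0,1))$ at an additive cost $\delta_1$. What remains is a Gaussian shift of length $\zeta$. ∎

To handle subsampling, let $\psi_R(y)$ be $\Phi^{-1}(y)$ clipped to $[-R,R]$, with $\psi_R(y)=R$ for $y>1$. Define
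$$\rho_R(P,Q)=\sup_E|\psi_R(P(E))-\psi_R(Q(E))|.$$
This quantity satisfies the triangle inequality, which is a truncated form of group privacy for Gaussian DP.

**Lemma 3.**

*(a) If $(P,Q)$ and $(Q,P)$ are $(\zeta,\delta)$-close, then $\rho_R(P,Q)\le\zeta+\sqrt{2\pi}\,e^{R^2/2}\delta$.*

*(b) If $\rho_R(P,Q)\le\zeta\le R$, then $(P,Q)$ is $(\zeta,\Phi(\zeta-R))$-close.*

*(c) If $P_0,P_1,P_2$ have pairwise $\rho_{R+1}$-distances at most $\zeta\le1$, then*
$$\rho_R\big((1-q)P_0+qP_1,\ (1-q)P_0+qP_2\big)\le q\zeta e^{\zeta(R+1)}.$$

*Proof.* (a) The function $\psi_R$ is nondecreasing and has Lipschitz constant $\sqrt{2\pi}e^{R^2/2}$. It also satisfies $\psi_R(T_\zeta(y))\le\psi_R(y)+\zeta$. Apply it to both closeness inequalities.

(b) If $Q(E)<\Phi(-R)$, then $\psi_R(P(E))\le\zeta-R$, so $P(E)\le\Phi(\zeta-R)$. Otherwise $\psi_R(Q(E))\le\Phi^{-1}(Q(E))$, which gives $\min\{P(E),\Phi(R)\}\le T_\zeta(Q(E))$. In that case $P(E)\le T_\zeta(Q(E))+\Phi(-R)$.

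(c) Fix $E$. Let $[y_-,y_+]$ be the smallest interval of extended reals containing the three numbers $\Phi^{-1}(P_j(E))$. It also contains the corresponding numbers for the two mixtures. If $y_+\le-R$ or $y_-\ge R$, the mixtures have the same value of $\psi_R$.

Otherwise $y_-<R$ and $y_+>-R$. After clipping to $[-R-1,R+1]$, the endpoints differ by at most $\zeta\le1$, so neither is clipped. The interval thus has length at most $\zeta$, and $\max\Phi'/\min\Phi'\le e^{\zeta(R+1)}$ on it. The mixtures' probabilities differ by $q|P_1(E)-P_2(E)|\le q\zeta\max\Phi'$. Their images under $\Phi^{-1}$ differ by at most this amount divided by $\min\Phi'$. ∎

## Appendix B. A Useful Inequality

The following dimension-free estimate is standard [Kallenberg and Sztencel, 1991; Pinelis, 1994].

**Lemma 4.** *Let $Z$ be a standard Gaussian vector. Let $g$ be a continuously differentiable map between Euclidean spaces with $\mathbb Eg(Z)=0$ and $\|\nabla g\|_F\le c$. Then, for every vector $y$,*
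$$\mathbb E\cosh\|y+g(Z)\|\le e^{c^2/2}\cosh\|y\|.$$

*Proof.* Let $W_t$ be a Brownian motion and put $X_t=y+\mathbb E[g(W_1)\mid W_t]$. Then $dX_t=J_t\,dW_t$ with $J_t=\mathbb E[\nabla g(W_1)\mid W_t]$, so $\|J_t\|_F\le c$. The Hessian of $x\mapsto\cosh\|x\|$ has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|\le\cosh\|x\|$. By Itô's formula, $e^{-c^2t/2}\cosh\|X_t\|$ is a nonnegative local supermartingale, and hence a supermartingale. Compare $t=1$ with $t=0$. ∎

## Appendix C. Proof of Lemma 2

Let $(x_s)$ follow the recursion that includes $v$, and let $\mathcal F_s=\sigma(Z_0,\dots,Z_{s-1})$. We reach the same endpoint using the recursion without $v$, driven by slightly shifted noise.

**Spreading the shift.** Define
$$M_s=\mathbb E[v(x_t)\mid\mathcal F_s],\qquad c_0=0,\qquad w_s=\frac{M_s-c_s}{n-s},\qquad c_{s+1}=c_s+w_s .$$
Each $c_{s+1}$ is a convex combination of $c_s$ and $M_s$, so $\|c_s\|\le\mu$. Since $t\le n-1$, we have $c_n=M_{n-1}=v(x_t)$. The identity $M_s-c_{s+1}=(n-s-1)w_s$ gives
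$$w_s=\frac{M_0}{n}+\sum_{j=1}^{s}\frac{M_j-M_{j-1}}{n-j}.\tag{7}$$

**The auxiliary path.** Put $y_s=x_s+c_s-\mathbf 1\{s>t\}v(x_t)$. Then $y_0=x_0$, $y_n=x_n$ and $\|y_s-x_s\|\le2\mu$. Moreover,
$$y_{s+1}=y_s+a_s(y_s)+Z_s+u_s,\qquad u_s=w_s+a_s(x_s)-a_s(y_s),$$
and $u_s$ is $\mathcal F_s$-measurable. Let $\Gamma$ map a noise sequence to the endpoint of the recursion without $v$. Then $Q$ is the law of $\Gamma(Z)$ and $P$ is the law of $\Gamma(Z+u)$.

**Bounding the shift.** Regard $u=(u_s)_{s<n}$ and $Y=(w_s-M_0/n)_{s<n}$ as vectors in $\mathbb R^{nk}$. The triangle inequality gives
$$\|u\|\le\frac{\mu}{\sqrt n}+2\lambda\mu\sqrt n+\|Y\|.\tag{8}$$
By (7), $Y=\sum_{j=1}^{n-1}A_j(M_j-M_{j-1})$, where $A_jx=(\mathbf 1\{s\ge j\}\,x/(n-j))_{s<n}$. The linear map $A_j$ has norm $(n-j)^{-1/2}$.

For $j>t$ the increment $M_j-M_{j-1}$ vanishes. For $j\le t$, condition on $\mathcal F_{j-1}$. The increment is then a mean-zero function of $Z_{j-1}$, with Jacobian
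$$\mathbb E\big[\nabla v(x_t)\,(\mathbf I+\nabla a_{t-1}(x_{t-1}))\cdots(\mathbf I+\nabla a_j(x_j))\ \big|\ \mathcal F_j\big].$$
This Jacobian has Frobenius norm at most $\varphi e^{\lambda n}$. Put $S^2=2\varphi^2e^{2\lambda n}\log n$, and note that $\sum_{j=1}^{n-1}(n-j)^{-1}\le2\log n$. Applying Lemma 4 to the increments in turn yields
$$\mathbb E\cosh(\beta\|Y\|)\le e^{\beta^2S^2/2}\qquad(\beta>0).$$
If $S=0$ then $Y=0$. Otherwise Markov's inequality with $\beta=r/S$ gives $\Pr(\|Y\|>rS)\le2e^{-r^2/2}$. By (8),
$$\Pr(\|u\|>\zeta_0)\le2e^{-r^2/2}.$$

**Comparing the laws.** Let $\tilde u_s=u_s\mathbf 1\{\sum_{j\le s}\|u_j\|^2\le\zeta_0^2\}$. This is $\mathcal F_s$-measurable. We always have $\|\tilde u\|\le\zeta_0$, and $\tilde u=u$ whenever $\|u\|\le\zeta_0$.

The map $Z\mapsto Z+\tilde u$ is a triangular bijection, so $\tilde u_s$ is also a function of the earlier entries of $Z+\tilde u$. Given those entries, the next one has law $\mathcal N(\tilde u_s,\mathbf I_k)$. By Lemma 1, the laws of $Z+\tilde u$ and $Z$ are $(\zeta_0,0)$-close. Therefore
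$$P(E)\le\Pr(\Gamma(Z+\tilde u)\in E)+2e^{-r^2/2}\le T_{\zeta_0}(Q(E))+2e^{-r^2/2}.\qquad∎$$

## Appendix D. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $D$ and $D'$ differ in their first record, which is $z_1$ in $D$ and $z_1'$ in $D'$. Split every round into blocks with lengths in $[b,2b-1]$, which is possible because $b\le\tau$. Reveal the mask and the endpoint of every block to the adversary. Its actual view is a function of this larger view.

Fix a block of length $n$ and condition on the revealed history, which fixes the starting point. We will use $R\ge2$ and $e^{-R^2}\le\kappa^2$.

*Step 1: hybrids.* For $0\le t\le n$, let $U_t$ be the law of the endpoint when steps $s<t$ use $D$ and steps $s\ge t$ use $D'$. To compare $U_{t+1}$ with $U_t$, we use the standard subsampling coupling [Balle et al., 2018]. Draw a uniform $(B-1)$-subset of $\{2,\dots,m\}$ and a uniform further index $j$ from the rest of that set. Complete the batch with index $1$ with probability $q$, and with index $j$ otherwise. The resulting batch is uniform.

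Let $P_0,P_1,P_2$ be the laws of the endpoint when the batch at step $t$ is completed by $z_j$, $z_1$ and $z_1'$, respectively. Then
$$U_{t+1}=(1-q)P_0+qP_1,\qquad U_t=(1-q)P_0+qP_2 .$$

*Step 2: the three laws are close.* We claim that their pairwise $\rho_{R+1}$-distances are at most
$$\zeta=(1+\kappa/2)\,\mu/\sqrt n .$$
If $b=1$, then $n=1$. Given the batches, the laws are unit-covariance Gaussians with means at distance at most $\mu$. The claim follows by mixing and Lemma 3(a).

Now let $b\ge2$. Then $n<4(8R\mu/\kappa)^2$, so $\mu/\sqrt n\ge\kappa/(16R)$. Condition on all batch indices. By (4), Lemma 2 applies to every ordered pair of the three laws, with $v$ the difference of two maps $e_z$. Take $r=3R$, average over the indices, and apply Lemma 3(a). Each distance is at most
$$\frac{\mu}{\sqrt n}+2\lambda n\frac{\mu}{\sqrt n}+3R\varphi e^{\lambda n}\sqrt{2\log n}+2\sqrt{2\pi}\,e^{((R+1)^2-9R^2)/2}.$$
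By (5), we have $2\lambda n\le\kappa/4$, and the third term is at most
$$3\sqrt2\,e^{1/8}\frac{\kappa^2}{400R}\le\frac{\kappa^2}{80R}\le\frac\kappa5\cdot\frac{\mu}{\sqrt n}.$$
Since $R+1\le3R/2$, the fourth term is at most
$$5.02\,\kappa^2e^{-19R^2/8}\le\frac{\kappa^2}{320R}\le\frac{\kappa}{20}\cdot\frac{\mu}{\sqrt n}.$$
The claim follows from $\frac14+\frac15+\frac1{20}=\frac12$.

*Step 3: one block.* From $n\ge b$ we get $\zeta\le3\kappa/(16R)\le1$ and $\zeta(R+1)\le9\kappa/32$. We also have $(1+\kappa/2)e^{9\kappa/32}\le1+\kappa$ on $[0,1]$, because the left side is convex and the inequality holds at both endpoints. Lemma 3(c) and the triangle inequality now give
$$\rho_R(U_n,U_0)\le nq\zeta e^{\zeta(R+1)}\le(1+\kappa)q\mu\sqrt n\le2\nu\le R .$$
By the choice of $R$, we have $\Phi(2\nu-R)\le\delta_0/N$. Lemma 3(b) shows that $(U_n,U_0)$ is $((1+\kappa)q\mu\sqrt n,\ \delta_0/N)$-close.

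*Step 4: composition.* There are at most $N$ blocks, and their lengths sum to at most $N$. Given the history, the masks and the other parties' actions have the same law under $D$ and $D'$. Lemma 1 shows that the views are $((1+\kappa)\nu,\delta_0)$-close. The formula for $\epsilon$ follows from (1). ∎

**Proof of Theorem 2.** Reveal the endpoint of every epoch. An epoch has $n=1/q$ steps, and the two datasets give different updates in at most one of them. Apply Lemma 2 with $r^2=2\log(2N/\delta_0)$, so that each epoch is $(\zeta_0,\delta_0/N)$-close. There are at most $qN$ epochs and $\zeta_0\sqrt{qN}=\nu'$. Lemma 1 completes the proof. ∎

## Appendix E. Proof of Theorem 3

By translating the losses, we may take the initial model to be $0$. We specify each loss through its maps $e_z$ in (3). Let $u=(1,\dots,1)/\sqrt k\in\mathbb R^k$, and write $P,Q$ for the laws of the views under $D,D'$. For the losses below, Assumption 1 amounts to each coordinate of $e_z$ being at most $\mu/(2\sqrt k)$ in absolute value.

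**Part (a).** Take linear losses proportional to $z\sum_j\theta_j$, with $z\in\{-1,1\}$, scaled so that $e_z=z\tilde\mu u/2$. Let $D=(1,-1,\dots,-1)$ and $D'=(-1,\dots,-1)$.

The adversary sums $\langle u,x_\tau\rangle$ over the rounds, adds $NB\tilde\mu/2$, and divides by $\sqrt N$. Under $D'$ the result is a standard Gaussian $Z$. Under $D$ it is $Z+X$, where $X=\tilde\mu\,\mathrm{Bin}(N,q)/\sqrt N$ is independent of $Z$. The variable $X$ has mean $\tilde\nu=q\tilde\mu\sqrt N$ and variance at most $q\tilde\mu^2$.

Since $|\Phi''|\le1/4$, Taylor's theorem gives, for every threshold $y$,
$$\delta\ge\mathbb E\Phi(X-y)-e^\epsilon\Phi(-y)\ge\Phi(\tilde\nu-y)-e^\epsilon\Phi(-y)-q\tilde\mu^2/8 .$$
Taking the supremum over $y$ proves (a).

For part (b) we use only the first round, with $D=(1,0,\dots,0)$ and $D'=(0,\dots,0)$.

**The terms in $\tau$ and $\lambda$.** Choose an odd, continuously differentiable function $\chi$ with $0\le\chi'\le1$, $|\chi|\le\mu/4$, and $\chi(y)=y$ for $|y|\le\mu/8$. Let the loss be the function of $\sum_j\theta_j$ for which
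$$e_z(x)=\Big(\frac{z\mu}{4}-\frac\lambda B\chi(\langle u,x\rangle)\Big)u .$$
Assumption 1 holds. The masked Hessian has rank at most one and norm at most $L\le F$, so Assumption 2 holds as well.

Let $y_s$ and $y_s'$ denote $\langle u,x_s\rangle$ under $D$ and $D'$, driven by the same noise. Each step applies the nondecreasing map $y\mapsto y-\lambda\chi(y)$ and adds a standard Gaussian. Under $D$ it also adds $\mu/4$ whenever the first record is sampled. Hence $y_s\ge y_s'$ for all $s$, and $y_\tau\ge y_\tau'+\mu/4$ if that record is in the last batch. The variable $y_\tau'$ is symmetric and independent of the batches. Thus the event $E=\{\langle u,x_\tau\rangle\ge\mu/4\}$ has $P(E)\ge q/2$.

Until it leaves $[-\mu/8,\mu/8]$, the process $y_s'$ agrees with a centered Gaussian autoregression with coefficient $1-\lambda$. That autoregression has variance at most $\min\{\tau,1/\lambda\}$ at each step. A union bound gives
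$$Q(E)\le2\tau\exp\big(-\mu^2\max\{1/\tau,\lambda\}/128\big).$$
Since $e^\epsilon Q(E)\ge P(E)-\delta\ge q/4$, we obtain
$$\epsilon\ge\frac{\mu^2(1/\tau+\lambda)}{256}-\log\frac{8\tau}q .\tag{9}$$

**The term in $\varphi$.** If $\tau=1$, then (9) already implies (b), so let $\tau\ge2$. For $0<a\le\min\{1,\mu/(2\sqrt k)\}$, take the loss proportional to $z\sum_j\cos(\theta_j/(h\sigma))$ for which
$$e_z(x)=-za\,(\sin [x]_1,\dots,\sin [x]_k).$$
This loss satisfies Assumption 1. Given the batches, the $k$ coordinates evolve as independent copies of one scalar process $y_s$ with $y_0=0$. For real $y$ and standard Gaussian $Z$,
$$\cos(y-a\sin y)\ge\cos y+\tfrac a2\sin^2y,$$
$$\mathbb E\cos(y+Z)=e^{-1/2}\cos y,\qquad\mathbb E\sin^2(y+Z)\ge\tfrac12(1-e^{-2}).$$
The first inequality follows from Taylor's theorem and $a\le1$.

Under $D'$ we have $\mathbb E\cos y_\tau=e^{-\tau/2}$. Under $D$ we have $\mathbb E\cos y_s\ge e^{-s/2}$ for every sequence of batches. If the last batch contains the first record, then
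$$\mathbb E\cos y_\tau\ge e^{-\tau/2}+\tfrac a4e^{-1/2}(1-e^{-2})\ge e^{-\tau/2}+\tfrac a8 .$$
Let $E$ be the event $\frac1k\sum_j\cos[x_\tau]_j\ge e^{-\tau/2}+a/16$, and put $\beta=e^{-ka^2/512}$. Hoeffding's inequality gives $Q(E)\le\beta$ and $P(E)\ge q(1-\beta)$. If $\beta\le1/2$, it follows that
$$\epsilon\ge\frac{ka^2}{512}-\log\frac4q .\tag{10}$$
If $\beta>1/2$, the right side of (10) is negative, so (10) holds trivially.

Finally take $a=\min\{\mu,\varphi\}/(2\sqrt k)$. Then $\|\nabla e_z\|_F\le\varphi/2$. Since $F\le\sqrt kL$, we also have $\|\nabla e_z\|\le a\le\lambda/B\le1$. So Assumption 2 holds, and (9) and (10) together give (b). ∎

## Appendix F. Proof of Corollary 1

Recall that $\mu^{-2}=B^2\sigma^2/(4pG^2)$. Up to absolute constants, the two conditions in the corollary compare $\mu^{-2}$ with $q^2N/\epsilon^2+\vartheta$, multiplied or divided by $\Lambda$.

**Sufficiency.** Apply Theorem 1 with $\kappa=1$ and $\delta_0=\delta/2$. The first term of $V$ gives $\nu\le2\epsilon/\sqrt{C\Lambda}$. For large $C$, this implies $R^2=O(\Lambda)$ and, by (1), $H_{e^\epsilon}(2\nu)\le\delta/2$.

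The second term gives $\mu^2\le4/(C\Lambda\vartheta)$. In the case of large $\varphi$, this forces $b=1$. In the case of small $\varphi$, either $b=1$ or
$$b\le128R^2\mu^2\le\min\{\tau,1/(16\lambda)\}.$$
Since $\log\tau\le\Lambda$, the bound $\varphi\le c\Lambda^{-3/2}$ gives the last condition in (5) for small $c$.

**Necessity.** We have $\log(8\tau/q)\le\log(2N/\delta)\le2\Lambda$. Theorem 3(b) therefore gives
$$\mu^2(1/\tau+\lambda)=O(\Lambda),\qquad\min\{\mu,\varphi\}^2=O(\Lambda).$$
If $\varphi\ge C\Lambda^{1/2}$ with $C$ large, the second bound forces $\mu^2=O(\Lambda)$. In both cases $\mu^{-2}=\Omega(\vartheta/\Lambda)$.

Next apply Theorem 3(a) with $\tilde\mu=\min\{\mu,\sqrt N,1/(q\sqrt N)\}$. Then $\tilde\nu=q\tilde\mu\sqrt N=\min\{\nu,qN,1\}$ and $q\tilde\mu^2\le\tilde\nu$. Hence
$$\delta\ge\Phi(\tilde\nu)-\frac{e^\epsilon}2-\frac{\tilde\nu}8\ge\frac{\tilde\nu}5-\epsilon,$$
so $\tilde\nu\le10\epsilon<1$. There are two possibilities. If $\nu\le10\epsilon$, then $\mu^{-2}\ge q^2N/(100\epsilon^2)$. If $qN\le10\epsilon$, then $q^2N/\epsilon^2\le100/\tau\le100\vartheta$, and the bound of the previous paragraph already covers this term. ∎
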